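# A Short Proof of Market-Clearing Equilibrium with a Major Player and of its Mean Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the securities market of Fujii & Takahashi, in which one major firm with a smooth convex cost trades with $N$ price-taking firms with linear-quadratic costs. Under their assumptions, with strict convexity in the positions relaxed to convexity, we give a short proof that the equilibrium exists and is unique for finite $N$ and in the mean field limit, and that it converges strongly when the minor firms are homogeneous. With the trading speeds as unknowns, existence follows from one contraction on the subspace of market-clearing speeds, and convergence from the accompanying residual bound. We recover the original Wasserstein estimate and obtain the sharp mean-square rate $1/N$ with only second moments.

## 1 Introduction

In an equilibrium model of a securities market, the price is determined by the requirement that the optimal orders of all participants add up to zero. Fujii & Takahashi [4, 5] described this price, for a population of price takers, by forward-backward stochastic differential equations (FBSDEs). In [6] they added a major agent who anticipates the response of the price to her own orders. A related model with a cooperative population was later studied by Fujii [3].

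The main theorem of [6] states that the finite population equilibrium converges strongly to its mean field limit (Theorem 5.1 there). It rests on the unique solvability of two fully coupled systems (Theorems 3.5 and 4.2) and on the optimality of the resulting strategies (Theorems 3.4 and 4.1). Solvability is obtained from the continuation method of Peng & Wu [9] and from a McKean-Vlasov version of it. Optimality requires two verification theorems for controlled FBSDEs. Convergence is a further argument, combining Itô's formula with BSDE estimates. We know of no other proof of these results.

Hilbert space methods have been used for neighboring problems. Gomes, Gutierrez & Ribeiro [7] obtain the price in a market without a major agent as the Lagrange multiplier of the clearing constraint. Féron, Tankov & Tinsi [2] treat a major agent with a prescribed price impact by attaching a multiplier to the first-order condition of the minor agents. Closest in method is Meynard [8], who rewrites monotone mean field FBSDEs as monotone equations on the space of controls in order to construct numerical schemes. The contraction we use is due to Zarantonello [12], and our residual bound is of the type familiar from Strang's lemmas [10].

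In this paper we prove all the results of [6] listed above from one elementary statement, Theorem A.1. The unknowns are three speeds: that of the major agent, those of the minor agents, and those of the forward adjoint processes. Given these, the system splits into three unrelated parts, each solved by an integral and a conditional expectation. The whole coupling then reads

$$u\in V,\qquad F(u)\in V^\perp ,$$

where $V$ is the subspace defined by market clearing and $F$ is Lipschitz and strongly monotone on $V$. The population enters only through an orthogonal projection, so one proof serves both markets. Copies of the mean field solution satisfy the two relations of the finite market up to four errors of sample means, and this gives the convergence.

No FBSDE theory, maximum principle or Itô formula is needed. We use Banach's fixed point theorem, martingale representation, the Itô isometry and Doob's inequality. Two ingredients are taken from [6] and reproved here: the terminal inequality (3.5), and the sign given to the adjoint block. The comparison with conditionally independent copies, also used there, is the classical coupling [11].

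The paper is organized as follows. Section 2 fixes notation. Sections 3 and 4 treat the finite and the mean field markets. Section 5 proves the convergence and the stability of the price, and Section 6 covers securities with a maturity. Theorem A.1 is proved in the Appendix.

## 2 Notations

Let $(\Omega,\mathcal F,\mathbb P)$ be the completed product of probability spaces $\overline\Omega^0,\dots,\overline\Omega^N$. The first carries a $d_0$-dimensional Brownian motion $W^0$. For $i\ge1$, $\overline\Omega^i$ carries a $d$-dimensional Brownian motion $W^i$ and an independent square integrable $\mathbb R^n$-valued variable $\xi^i$. The data on $\overline\Omega^i$ generate the filtration $\overline{\mathbb F}^i$. The filtration $\mathbb F^i$ is generated by $\overline{\mathbb F}^0$ and $\overline{\mathbb F}^i$, and $\mathbb F$ by all of them. All filtrations are augmented.

We fix $T,L,\lambda>0$ and $\delta\in[0,1)$, and put $\kappa:=\delta/(1-\delta)$. The symbol $C$ denotes a constant depending only on $(T,L,\lambda,\delta)$. We also use the following notation.

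- $\mathbb L^2$ is the space of square integrable variables, and $\mathbb H^2$ that of progressive processes with $\mathbb E\int_0^T|v_t|^2dt<\infty$.
- $\mathbb S^2$ is the space of continuous adapted processes with $\mathbb E\sup_{t\le T}|v_t|^2<\infty$.
- $\mathfrak m(x):=\frac1N\sum_{i=1}^Nx^i$ and $\mathbb E^0_t:=\mathbb E[\,\cdot\,|\overline{\mathcal F}^0_t]$.
- $W_2$ is the 2-Wasserstein distance.

For $v,\phi\in\mathbb H^2(\mathbb F;\mathbb R^n)$ and $\zeta\in\mathbb L^2(\mathcal F_T;\mathbb R^n)$, put

$$I_tv:=\int_0^tv_s\,ds,\qquad B(\zeta,\phi)_t:=\mathbb E\Big[\zeta+\int_t^T\phi_s\,ds\,\Big|\,\mathcal F_t\Big].$$

Every square integrable $\mathbb F$-martingale is its initial value plus a stochastic integral with respect to $(W^0,\dots,W^N)$. Applying this to $\mathbb E[\zeta+I_T\phi\,|\mathcal F_t]$ shows that $Y=B(\zeta,\phi)$ gives the unique solution $(Y,Z)\in\mathbb S^2\times\mathbb H^2$ of

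$$dY_t=-\phi_t\,dt+\sum_{j=0}^NZ^j_t\,dW^j_t,\qquad Y_T=\zeta .$$

Doob's inequality and the Itô isometry give

$$\mathbb E\Big[\sup_{t\le T}|Y_t|^2+\sum_{j=0}^N\int_0^T|Z^j_t|^2dt\Big]\le C\,\mathbb E\Big[|\zeta|^2+\int_0^T|\phi_t|^2dt\Big].\tag{2.1}$$

The tower property and Fubini's theorem give

$$\mathbb E\int_0^T\langle B(\zeta,\phi)_t,v_t\rangle dt=\mathbb E\Big[\langle\zeta,I_Tv\rangle+\int_0^T\langle\phi_t,I_tv\rangle dt\Big].\tag{2.2}$$

If $(\zeta,\phi)$ are adapted to $\overline{\mathbb F}^0$ or to $\mathbb F^i$, the equation can be solved in that filtration. By uniqueness one gets the same $Y$, and the integrands of the remaining Brownian motions vanish.

## 3 The market with finitely many agents

### 3.1 The model

There are factor processes $c^i\in\mathbb H^2(\overline{\mathbb F}^i;\mathbb R^n)$ with $c^i_T\in\mathbb L^2(\overline{\mathcal F}^i_T;\mathbb R^n)$, $0\le i\le N$. The coefficients of the $i$th minor agent are measurable functions of $(t,c^0_t,c^i_t)$, and those of the major agent depend measurably on $(t,c^0_t)$. Terminal coefficients are evaluated at $T$. We suppress these arguments.

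The $i$th minor agent trades with speed $\alpha^i\in\mathbb H^2(\mathbb F;\mathbb R^n)$. His position is $X^i=\Xi^i+I\alpha^i$, where

$$\Xi^i_t:=\xi^i+\int_0^t\big(l_i\,ds+\sigma^0_i\,dW^0_s+\sigma_i\,dW^i_s\big).$$

He takes the price $\varpi\in\mathbb H^2(\mathbb F;\mathbb R^n)$ and its terminal value $\varpi_T\in\mathbb L^2(\mathcal F_T;\mathbb R^n)$ as given. Up to terms that he cannot influence, his cost is

$$
\begin{aligned}
J^i(\alpha^i)=\mathbb E\Big[&\int_0^T\Big(\big\langle\alpha^i_t,\varpi_t+\tfrac12\Lambda_t\alpha^i_t\big\rangle+\big\langle X^i_t,\tfrac12c^f_iX^i_t+h^f_i\big\rangle\Big)dt\\
&+\big\langle X^i_T,-\delta\varpi_T+\tfrac12c^g_iX^i_T+h^g_i\big\rangle\Big].
\end{aligned}
$$

We divide the speed, position and cost of the major agent by $N$. Thus our $(b,X^0)$ is $(\beta/N,X^0/N)$ in [6], and our $(l_0,s_0,f_0,g_0)$ is $(\mathfrak l_0,\mathfrak s_0,\overline{\mathfrak f}_0,\mathfrak g_0)$ there. She chooses $b\in\mathbb H^2(\mathbb F;\mathbb R^n)$ and holds $X^0=\Xi^0+Ib$, where

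$$\Xi^0_t:=\chi^0+\int_0^t\big(l_0\,ds+s_0\,dW^0_s\big),\qquad\chi^0\in\mathbb R^n .$$

A price *clears the market* for $b$ if the optimal strategies of the minor agents satisfy

$$\mathfrak m(\alpha)+b=0\quad dt\otimes d\mathbb P\text{-a.e.},\qquad(1-\delta)\varpi_T=-\mathfrak m\big((c^g_iX^i_T+h^g_i)_{i=1}^N\big).\tag{3.1}$$

The second condition is the terminal price rule of [6], which results from the restriction $\beta_T=0$ imposed there. That restriction has no other effect.

Proposition 3.1 below provides a unique clearing price $\varpi(b)$. The major agent minimizes

$$J^0(b)=\mathbb E\Big[\int_0^T\Big(\big\langle b_t,\varpi_t(b)+\tfrac12\Lambda^0_tb_t\big\rangle+f_0(X^0_t)\Big)dt+g_0(X^0_T)\Big].\tag{3.2}$$

**Assumption 3.1 (Minor).**

(i) $\Lambda$ is an $\overline{\mathbb F}^0$-progressive symmetric matrix process with $\lambda\le\Lambda\le L$.

(ii) The functions $l_i,\sigma^0_i,\sigma_i,h^f_i,h^g_i$ grow at most linearly in $(c^0,c^i)$, uniformly in $t$. The matrices $c^f_i,c^g_i$ are symmetric, with $0\le c^f_i,c^g_i\le L$.

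(iii) There are $\gamma^g\ge0$ and an $\mathcal F_T$-measurable positive semidefinite matrix $\mathfrak c$ such that $c^g_i\ge\gamma^g$ and $\kappa|c^g_i-\mathfrak c|_{\rm op}\le\gamma^g$ a.s. for all $i$.

**Assumption 3.2 (Major).**

(i) $\Lambda^0$ is an $\overline{\mathbb F}^0$-progressive symmetric matrix process with $0\le\Lambda^0\le L$.

(ii) $f_0$ and $g_0$ are convex and differentiable in $x$, with gradients $L$-Lipschitz in $x$.

(iii) Uniformly in $t$, the functions $l_0,s_0,\partial_xf_0,\partial_xg_0$ grow at most linearly, and $f_0,g_0$ at most quadratically, in $(x,c^0)$.

For suitable $L$ and $\lambda$, these conditions follow from (Minor-A, B) and (Major) of [6]. Those assumptions also require strong convexity in the positions and a strict inequality in (Minor)(iii), neither of which we need.

### 3.2 The processes generated by given speeds

Let $\mathcal H:=\mathbb H^2(\mathbb F;\mathbb R^n)^N$ and $\mathcal H_T:=\mathbb L^2(\mathcal F_T;\mathbb R^n)^N$, with the averaged inner products

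$$(v,w):=\frac1N\sum_{i=1}^N\mathbb E\int_0^T\langle v^i_t,w^i_t\rangle dt,\qquad(\zeta,\zeta')_T:=\frac1N\sum_{i=1}^N\mathbb E\langle\zeta^i,\zeta'^i\rangle .$$

The coefficients and the operators $I,B$ act entry by entry. Let $\Pi$ replace every entry by the empirical mean. We identify $\mathcal H_0:=\Pi\mathcal H$ isometrically with $\mathbb H^2(\mathbb F;\mathbb R^n)$, so that prices and strategies of the major agent belong to $\mathcal H_0$.

For any $u=(b,\alpha,\rho)$ in the Hilbert space $\mathcal U:=\mathcal H_0\times\mathcal H\times\mathcal H$, define

$$
\begin{aligned}
X^0&=\Xi^0+Ib, & P^0&=B\big(\partial_xg_0(X^0_T),\ \partial_xf_0(X^0)\big),\\
X&=\Xi+I\alpha, & Y&=B\big((1+\kappa\Pi)(c^gX_T+h^g),\ c^fX+h^f\big),\\
R&=I\rho, & P&=-B\big(c^g(1+\kappa\Pi)R_T,\ c^fR\big).
\end{aligned}\tag{3.3}
$$

These are explicit formulas, and each row involves only one component of $u$. Let $Q^{0,j},Z^{i,j},Q^{i,j}$ be the $dW^j$-integrands of $P^0,Y^i,P^i$, and let $\Theta(u)$ be the collection of all these processes. For such a collection put

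$$
\begin{aligned}
{[\![\Theta]\!]}_i^2:=\mathbb E\Big[&\sup_{t\le T}\big(|X^0_t|^2+|X^i_t|^2+|R^i_t|^2+|P^0_t|^2+|Y^i_t|^2+|P^i_t|^2\big)\\
&+\sum_{j=0}^N\int_0^T\big(|Q^{0,j}_t|^2+|Z^{i,j}_t|^2+|Q^{i,j}_t|^2\big)dt\Big],
\end{aligned}
$$

and $[\![\Theta]\!]^2:=\frac1N\sum_{i=1}^N[\![\Theta]\!]_i^2$.

The rest of this section uses only the following evident properties of $\Pi$.

**(P)** *$\Pi$ is an orthogonal projection on $\mathcal H$ and on $\mathcal H_T$. It commutes with the bounded matrices $\Lambda,\Lambda^0$ on the former and with $\kappa\mathfrak c$ on the latter. If $b\in\mathcal H_0$, then $P^0\in\mathcal H_0$.*

Define the bounded linear operator $K$ on $\mathcal H$ by

$$Kv:=B\big((1+\kappa\Pi)c^gI_Tv,\ c^fIv\big).$$

**Lemma 3.1.** *Assume (Minor) and (Major), and let $\Delta$ denote the difference between the quantities associated with two elements of $\mathcal U$. Then $[\![\Delta\Theta]\!]\le C\|\Delta u\|$, and*

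$$\Delta Y=K\Delta\alpha,\qquad P=-K^*\rho,\qquad(Kv,v)\ge0\ \ (v\in\mathcal H),\qquad(\Delta P^0,\Delta b)\ge0 .$$

*Proof.* The forward processes are Lipschitz in $u$ because $\sup_t|I_tv|^2\le T\int_0^T|v_t|^2dt$. Since $\|\Pi\|\le1$, the arguments of $B$ in (3.3) are then Lipschitz in $u$, with values in $\mathcal H_T\times\mathcal H$. The first claim follows from (2.1), averaged over $i$.

The identity $\Delta Y=K\Delta\alpha$ is immediate. By (2.2),

$$(Kv,\rho)=\big((1+\kappa\Pi)c^gI_Tv,\ I_T\rho\big)_T+(c^fIv,\ I\rho).\tag{3.4}$$

Move the self-adjoint operators $1+\kappa\Pi$, $c^g$ and $c^f$ to the second arguments and use (2.2) again. This gives $(Kv,\rho)=-(v,P)$.

For $\zeta\in\mathcal H_T$, property (P) yields

$$\big((1+\kappa\Pi)c^g\zeta,\zeta\big)_T=(c^g\zeta,\zeta)_T+\big(\kappa(c^g-\mathfrak c)\zeta,\Pi\zeta\big)_T+(\kappa\mathfrak c\,\Pi\zeta,\Pi\zeta)_T\ge0,\tag{3.5}$$

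since the three terms are at least $\gamma^g\|\zeta\|_T^2$, $-\gamma^g\|\zeta\|_T^2$ and $0$. Hence (3.4) is nonnegative for $\rho=v$.

Finally, (2.2) and convexity give

$$(\Delta P^0,\Delta b)=\big(\Delta\partial_xg_0(X^0_T),\Delta X^0_T\big)_T+\big(\Delta\partial_xf_0(X^0),\Delta X^0\big)\ge0.\qquad\square$$

### 3.3 The clearing price for a given order flow

**Proposition 3.1.** *Assume (Minor) and (Major). For every $b\in\mathcal H_0$ there is a unique clearing price $\varpi(b)$. This price and the response $\alpha$ of the minor agents are characterized by*

$$\Pi\alpha=-b,\qquad\varpi=-(\Lambda\alpha+Y)\in\mathcal H_0,\tag{3.6}$$

*with $Y$ as in (3.3). Equivalently, $\alpha=-\Lambda^{-1}(Y-\Pi Y)-b$ and $\varpi=\Lambda b-\Pi Y$.*

*Proof.* Each $J^i$ is a strictly convex quadratic functional. By (2.2), their gradients all vanish exactly when

$$\Lambda\alpha+\varpi+B(-\delta\varpi_T+c^gX_T+h^g,\ c^fX+h^f)=0 .$$

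Substituting (3.1) gives (3.6). The equivalent form follows by applying $\Pi$ and $1-\Pi$.

Now write $\alpha=a-b$ with $a\in\ker\Pi$. We need $\Lambda\alpha+Y\in(\ker\Pi)^\perp$. The map $a\mapsto\Lambda\alpha+Y$ is affine, with bounded linear part $\Lambda+K$ satisfying $((\Lambda+K)v,v)\ge\lambda\|v\|^2$. Theorem A.1 gives exactly one such $a$. $\square$

### 3.4 A sufficient condition for the major agent

The equilibrium system consists of (3.3) and

$$
\begin{aligned}
b&=(\Lambda^0+2\Lambda)^{-1}(-P^0+\Pi Y+\Pi P),\\
\alpha&=-\Lambda^{-1}(Y-\Pi Y)-b,\\
\rho&=\Lambda^{-1}(P-\Pi P)+b .
\end{aligned}\tag{3.7}
$$

This is the system of FBSDEs in [6, Theorem 3.5], written in integrated form. For example, the last formula of (3.3) says that

$$dP^i_t=c^f_iR^i_t\,dt+\sum_{j=0}^NQ^{i,j}_tdW^j_t,\qquad P^i_T=-c^g_i\big(R^i_T+\kappa\,\mathfrak m(R_T)\big).$$

A *strong solution* has its forward and backward components in $\mathbb S^2$ and its integrands in $\mathbb H^2$. By Section 2, the strong solutions are exactly the collections $\Theta(u)$ with $u\in\mathcal U$ satisfying (3.7).

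Splitting the last two equations by $\Pi$ and $1-\Pi$, we see that (3.7) is equivalent to

$$
\begin{gathered}
\Pi\rho=b=-\Pi\alpha,\\
\varpi:=-(\Lambda\alpha+Y)\in\mathcal H_0,\qquad\eta:=\Lambda\rho-P\in\mathcal H_0,\qquad\Lambda^0b+P^0+\varpi+\eta=0 .
\end{gathered}\tag{3.8}
$$

Indeed, $\varpi=\Lambda b-\Pi Y$ and $\eta=\Lambda b-\Pi P$, so the last relation is the formula for $b$.

**Theorem 3.1.** *Assume (Minor) and (Major). If $(b,\alpha,\rho)\in\mathcal U$ satisfies (3.7), then*

$$J^0(b')\ge J^0(b)+\lambda\|b'-b\|^2\qquad\text{for all }b'\in\mathcal H_0 .$$

*In particular, $b$ is the unique optimal strategy of the major agent.*

*Proof.* By (3.6) and (3.8), $\varpi=\varpi(b)$ and $\alpha$ is the response to $b$. Let $\Delta b,\Delta\alpha,\Delta\varpi$ be the increments when $b$ is replaced by $b'$, and put $A:=\Lambda+K$. Then $\Pi\Delta\alpha=-\Delta b$. By Lemma 3.1, $\Delta\varpi=-A\Delta\alpha$ and $\eta=A^*\rho$. Both lie in $\mathcal H_0$, so

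$$(b,\Delta\varpi)=(\rho,\Delta\varpi)=-(\eta,\Delta\alpha)=(\eta,\Delta b),$$

$$(\Delta b,\Delta\varpi)=(\Delta\alpha,A\Delta\alpha)\ge\lambda\|\Delta\alpha\|^2\ge\lambda\|\Delta b\|^2 .$$

The term $(b,\varpi(b))$ of $J^0$ therefore increases by at least $(\varpi+\eta,\Delta b)+\lambda\|\Delta b\|^2$. By convexity and (2.2), the other terms increase by at least $(\Lambda^0b+P^0,\Delta b)$. The linear terms cancel by (3.8). $\square$

### 3.5 Existence and uniqueness of the equilibrium

Define a closed subspace of $\mathcal U$ and a map $F:\mathcal U\to\mathcal U$ by

$$V:=\{(b,\alpha,\rho):\Pi\rho=b=-\Pi\alpha\},\qquad F(u):=\big(\Lambda^0b+P^0,\ \Lambda\alpha+Y,\ \Lambda\rho-P\big).$$

The space $V$ consists of the vectors $(b,a-b,a'+b)$ with $b\in\mathcal H_0$ and $a,a'\in\ker\Pi$. Hence

$$V^\perp=\{(v-w,\ v,\ w):v,w\in\mathcal H_0\}.\tag{3.9}$$

**Theorem 3.2.** *Under (Minor) and (Major), the system (3.3), (3.7) has a unique strong solution $\widehat\Theta=\Theta(\widehat u)$. Moreover, for every $u\in\mathcal U$,*

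$$\|u-\widehat u\|\le C\big(\operatorname{dist}(u,V)+\operatorname{dist}(F(u),V^\perp)\big).\tag{3.10}$$

*Proof.* The first line of (3.8) says that $u\in V$. By (3.9), the second says that $F(u)\in V^\perp$. By Lemma 3.1, $F$ is $C$-Lipschitz. For two points of $V$ we have $\|\Delta b\|\le\|\Delta\alpha\|$, and the same lemma gives

$$
\begin{aligned}
(\Delta F,\Delta u)&=(\Lambda^0\Delta b+\Delta P^0,\Delta b)+\big((\Lambda+K)\Delta\alpha,\Delta\alpha\big)+\big((\Lambda+K^*)\Delta\rho,\Delta\rho\big)\\
&\ge\lambda\big(\|\Delta\alpha\|^2+\|\Delta\rho\|^2\big)\ge\tfrac\lambda2\|\Delta u\|^2 .
\end{aligned}
$$

Both assertions now follow from Theorem A.1. $\square$

## 4 The mean field market

We now work with one representative minor agent and the filtration $\mathbb F^1$.

**Assumption 4.1 (MFG).** (Major) holds. The coefficients $(l,\sigma^0,\sigma,c^f,c^g,h^f,h^g)$ of the representative agent satisfy (Minor), with an $\overline{\mathcal F}^0_T$-measurable $\mathfrak c$.

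This follows from the assumption of the same name in [6]. Take

$$\mathcal H=\mathbb H^2(\mathbb F^1;\mathbb R^n),\qquad\mathcal H_T=\mathbb L^2(\mathcal F^1_T;\mathbb R^n),\qquad(\Pi v)_t=\mathbb E^0_t[v_t],\qquad\Pi\zeta=\mathbb E^0_T[\zeta],$$

using progressive versions, so that $\mathcal H_0=\mathbb H^2(\overline{\mathbb F}^0;\mathbb R^n)$. The major agent minimizes (3.2) over $\mathcal H_0$, with $\varpi(b)$ defined by (3.6).

We use lower case letters for the processes and bars for the speeds, and put $G^1:=c^gx^1_T+h^g$. Then (3.3) and (3.7) become the conditional McKean-Vlasov system of [6, Theorem 4.2]:

$$
\begin{aligned}
x^0&=\Xi^0+I\bar b, & p^0&=B\big(\partial_xg_0(x^0_T),\ \partial_xf_0(x^0)\big),\\
x^1&=\Xi^1+I\bar\alpha^1, & y^1&=B\big(G^1+\kappa\mathbb E^0_T[G^1],\ c^fx^1+h^f\big),\\
r^1&=I\bar\rho^1, & p^1&=-B\big(c^g(r^1_T+\kappa\mathbb E^0_T[r^1_T]),\ c^fr^1\big),
\end{aligned}\tag{4.1}
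$$

$$
\begin{aligned}
\bar b_t&=(\Lambda^0_t+2\Lambda_t)^{-1}\big(-p^0_t+\mathbb E^0_t[y^1_t]+\mathbb E^0_t[p^1_t]\big),\\
\bar\alpha^1_t&=-\Lambda_t^{-1}\big(y^1_t-\mathbb E^0_t[y^1_t]\big)-\bar b_t,\\
\bar\rho^1_t&=\Lambda_t^{-1}\big(p^1_t-\mathbb E^0_t[p^1_t]\big)+\bar b_t .
\end{aligned}\tag{4.2}
$$

**Theorem 4.1.** *Under (MFG), the price $\varpi(b)$ is uniquely defined for every $b\in\mathcal H_0$. The system (4.1), (4.2) has a unique strong solution with $(x^0,p^0)$ adapted to $\overline{\mathbb F}^0$ and the other processes adapted to $\mathbb F^1$. The process $\bar b$ is the unique optimal strategy of the major agent.*

*Proof.* Conditional expectations are orthogonal projections. They commute with $\Lambda,\Lambda^0,\kappa\mathfrak c$, which depend only on the common noise. For $b\in\mathcal H_0$, the data in the first row of (3.3) are $\overline{\mathbb F}^0$-adapted, so $P^0\in\mathcal H_0$ by the last paragraph of Section 2. Thus (P) holds, and Lemma 3.1, Proposition 3.1 and Theorems 3.1 and 3.2 apply as they stand. $\square$

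The mean field price is $\varpi^{\rm mfg}_t:=\Lambda_t\bar b_t-\mathbb E^0_t[y^1_t]$.

## 5 Convergence of the equilibria

### 5.1 Homogeneous minor agents

From now on, $\Pi,\mathcal U,V,F$ and $\Theta$ refer again to the market with $N$ minor agents. We first restate (3.10) in terms of processes.

**Lemma 5.1.** *Assume (Minor) and (Major). Let $\bar u=(\bar b,\bar\alpha,\bar\rho)\in\mathcal U$. Let $\bar\Theta$ be any collection with $[\![\bar\Theta]\!]<\infty$ whose backward components $(p^0,y,p)$ satisfy*

$$\bar w:=\big(\Lambda^0\bar b+p^0,\ \Lambda\bar\alpha+y,\ \Lambda\bar\rho-p\big)\in V^\perp .\tag{5.1}$$

*Then*

$$\|\widehat u-\bar u\|+[\![\widehat\Theta-\bar\Theta]\!]\le C\big(\operatorname{dist}(\bar u,V)+[\![\Theta(\bar u)-\bar\Theta]\!]\big).$$

*Proof.* We have $\operatorname{dist}(F(\bar u),V^\perp)\le\|F(\bar u)-\bar w\|\le\sqrt T\,[\![\Theta(\bar u)-\bar\Theta]\!]$, so (3.10) bounds $\|\widehat u-\bar u\|$. By Lemma 3.1, $[\![\widehat\Theta-\bar\Theta]\!]\le C\|\widehat u-\bar u\|+[\![\Theta(\bar u)-\bar\Theta]\!]$. $\square$

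The setting of [6, Section 5] is the following.

**Assumption 5.1 (Homogeneous).** (MFG) holds, all minor agents have the coefficient functions of the representative agent, and the triples $(\xi^i,W^i,c^i)$ have the same law.

This implies (Minor). All processes are a.s. functionals of $W^0$ and $(\xi^i,W^i)_{i=1}^N$, so we may take $\overline\Omega^1,\dots,\overline\Omega^N$ to be copies of one space.

For each quantity $\varphi^1$ in the mean field solution, put $\varphi^i(\omega):=\varphi^1(\omega^0,\omega^i)$. These copies satisfy (4.1) and (4.2) with $1$ replaced by $i$, with the same $(x^0,p^0,\bar b)$ and the same conditional expectations. Let $\bar u=(\bar b,(\bar\alpha^i)_i,(\bar\rho^i)_i)\in\mathcal U$. Let $\bar\Theta$ be the collection of $x^0,p^0$, the copies $x^i,r^i,y^i,p^i$, and the martingale integrands. The integrand of a Brownian motion that does not occur in an equation is zero.

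For the copies of an $\mathcal F^1_t$-measurable variable $\varphi^1\in\mathbb L^2$, define

$$e(\varphi):=\mathfrak m(\varphi)-\mathbb E^0_t[\varphi^1],\qquad\mathcal W(\varphi):=W_2\Big(\frac1N\sum_{i=1}^N\delta_{\varphi^i},\ \mathcal L(\varphi^1|\overline{\mathcal F}^0_t)\Big).$$

The distance between the means of two measures is at most their $W_2$-distance. Also, the $\varphi^i$ are i.i.d. for fixed $\omega^0$. Therefore

$$|e(\varphi)|\le\mathcal W(\varphi),\qquad\mathbb E|e(\varphi)|^2\le\frac1N\,\mathbb E|\varphi^1|^2 .\tag{5.2}$$

Put

$$\mathcal E_N:=\mathbb E\Big[\kappa^2\big(|e(G)|^2+|e(r_T)|^2\big)+\int_0^T\big(|e(y_t)|^2+|e(p_t)|^2\big)dt\Big].$$

We can now prove the main theorem. Write $\varpi^N$ for the equilibrium price of the homogeneous finite market.

**Theorem 5.1.** *Under (Homogeneous), for every $N$ and every $1\le i\le N$,*

$$[\![\widehat\Theta-\bar\Theta]\!]_i^2+\mathbb E\int_0^T|\varpi^N_t-\varpi^{\rm mfg}_t|^2dt\le C\,\mathcal E_N .\tag{5.3}$$

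*Consequently, the left-hand side is bounded by*

$$C\,\mathbb E\Big[\mathcal W(G)^2+\mathcal W(r_T)^2+\int_0^T\big(\mathcal W(y_t)^2+\mathcal W(p_t)^2\big)dt\Big],\tag{5.4}$$

*and also by*

$$\frac CN\,\mathbb E\Big[|G^1|^2+|r^1_T|^2+\int_0^T\big(|y^1_t|^2+|p^1_t|^2\big)dt\Big].\tag{5.5}$$

*The expectation in (5.5) is finite and independent of $N$.*

*Proof.* We apply Lemma 5.1 to the copies. By (3.8) in the mean field market, the processes

$$\Lambda\bar\alpha^i+y^i=-\varpi^{\rm mfg},\qquad\Lambda\bar\rho^i-p^i=:\eta^{\rm mfg}$$

depend only on $\omega^0$, and hence not on $i$. Moreover, $\Lambda^0\bar b+p^0=-\varpi^{\rm mfg}-\eta^{\rm mfg}$. By (3.9), condition (5.1) holds.

Averaging (4.2) over $i$ gives

$$\Pi\bar\alpha+\bar b=-\Lambda^{-1}e(y),\qquad\Pi\bar\rho-\bar b=\Lambda^{-1}e(p).$$

Thus $\bar u+(0,\Lambda^{-1}e(y),-\Lambda^{-1}e(p))\in V$, and $\operatorname{dist}(\bar u,V)^2\le\lambda^{-2}\mathcal E_N$.

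Next compare (3.3) at $\bar u$ with (4.1). The forward components agree, and $P^0=p^0$. The two remaining components differ only through their terminal values:

$$Y-y=B\big(\kappa\,e(G),0\big),\qquad P-p=-B\big(\kappa\,c^ge(r_T),0\big).$$

By (2.1), $[\![\Theta(\bar u)-\bar\Theta]\!]^2\le C\mathcal E_N$. Lemma 5.1 now gives

$$\|\widehat u-\bar u\|^2+[\![\widehat\Theta-\bar\Theta]\!]^2\le C\mathcal E_N .$$

This also bounds the price difference, which equals $-\Lambda(\widehat\alpha-\bar\alpha)-(\widehat Y-y)$.

Finally, permute the labels of the minor agents together with the coordinates $\omega^1,\dots,\omega^N$. This preserves $\mathbb P$ and $\bar\Theta$. It maps solutions of (3.3), (3.7) to solutions, so by uniqueness it also preserves $\widehat\Theta$. Hence $[\![\widehat\Theta-\bar\Theta]\!]_i$ does not depend on $i$ and equals $[\![\widehat\Theta-\bar\Theta]\!]$. This proves (5.3), and (5.2) gives (5.4) and (5.5). $\square$

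**Remark 5.1.** The bound (5.4) is the conclusion of Theorems 5.1 and 5.2 of [6]. The rate stated there is $N^{-2/\max(n,4)}$, up to a logarithm, and requires moments of order greater than four. The better rate (5.5) comes from keeping the sample means instead of bounding them by $W_2$, which could also be done in the original argument.

**Example 5.1.** The order $1/N$ in (5.5) cannot be improved. Take $n=1$, $\delta=0$, $\Lambda=c^f=c^g=1$, $f_0=g_0=x^2/2$ and standard normal $\xi^i$. Let $\chi^0$ and all other coefficients vanish. The mean field solution is $x^i_t=y^i_t=\xi^i\exp(-t)$, with $x^0,p^0,r^i,p^i$ equal to zero. In the finite market, clearing gives $\widehat X^0_T+\mathfrak m(\widehat X_T)=\mathfrak m(\xi)$. Hence

$$(\widehat X^0_T-x^0_T)+\mathfrak m(\widehat X_T-x_T)=(1-\exp(-T))\,\mathfrak m(\xi),$$

and $[\![\widehat\Theta-\bar\Theta]\!]_i^2\ge(1-\exp(-T))^2/(2N)$.

### 5.2 Stability under heterogeneity

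The same lemma gives [6, Corollary 5.1]. Consider a homogeneous market, and a second market that differs from it only in the coefficient functions of the minor agents. We underline the quantities belonging to the homogeneous $N$-agent equilibrium, and write $\varpi^{\rm He}$ for the equilibrium price of the second market. Put $\tilde l_i:=l_i-l$, and likewise for the other coefficients. Define

$$
\begin{aligned}
\mathcal D_N:={}&\frac1N\sum_{i=1}^N\mathbb E\int_0^T\big(|\tilde l_i|^2+|\tilde\sigma^0_i|^2+|\tilde\sigma_i|^2\big)dt+\|\tilde c^f\underline X+\tilde h^f\|^2+\|\tilde c^f\underline R\|^2\\
&+\|\tilde c^g\underline X_T+\tilde h^g\|_T^2+\|\tilde c^g(1+\kappa\Pi)\underline R_T\|_T^2 .
\end{aligned}
$$

**Corollary 5.1.** *If the first market satisfies (Homogeneous) and the second satisfies (Minor), then*

$$\mathbb E\int_0^T|\varpi^{\rm He}_t-\varpi^{\rm mfg}_t|^2dt\le C(\mathcal E_N+\mathcal D_N).$$

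*Proof.* The space $V$ is the same in both markets. Hence $\underline u\in V$, and $(\underline u,\underline\Theta)$ satisfies (5.1). Evaluate (3.3) at $\underline u$ with the coefficients of the second market, and put $D:=\Xi-\underline\Xi$. The components $X^0,P^0,R$ agree with the underlined ones, while $X-\underline X=D$ and

$$
\begin{aligned}
Y-\underline Y&=B\big((1+\kappa\Pi)(c^gD_T+\tilde c^g\underline X_T+\tilde h^g),\ c^fD+\tilde c^f\underline X+\tilde h^f\big),\\
P-\underline P&=-B\big(\tilde c^g(1+\kappa\Pi)\underline R_T,\ \tilde c^f\underline R\big).
\end{aligned}
$$

Here $c^f,c^g$ belong to the second market. Doob's inequality and (2.1) give $[\![\Theta(\underline u)-\underline\Theta]\!]^2\le C\mathcal D_N$. Lemma 5.1 and (3.6) then give $\|\varpi^{\rm He}-\varpi^N\|^2\le C\mathcal D_N$. Combining this with (5.3) proves the claim. $\square$

## 6 Securities with a fixed maturity

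Section 6 of [6] treats separately the securities that pay $c^0_T$ at time $T$, because their terminal costs are not strictly convex. In our notation this is the case

$$\delta=0,\qquad c^g_i=0,\qquad h^g_i=-c^0_T,\qquad g_0(x)=-\langle c^0_T,x\rangle .$$

These terminal data satisfy our assumptions with $\gamma^g=0$ and $\mathfrak c=0$, so all the results above apply under the same conditions on the other coefficients. Condition (3.1) gives $\varpi_T=c^0_T$. Since $\kappa=0$, the terminal terms drop out of $\mathcal E_N$, and hence out of (5.4) and (5.5).

## Appendix A. A monotone equation on a subspace

The existence part of the next theorem is Zarantonello's argument [12]; for linear maps it is the Lax-Milgram theorem (see [1, Chapter 5]).

**Theorem A.1.** *Let $V$ be a closed subspace of a real Hilbert space $\mathcal U$, and let $F:\mathcal U\to\mathcal U$ be $M$-Lipschitz. Suppose that, for some $0<\nu\le M$,*

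$$(F(v)-F(v'),v-v')\ge\nu\|v-v'\|^2\qquad\text{for all }v,v'\in V.$$

*Then there is exactly one $\widehat u\in V$ with $F(\widehat u)\in V^\perp$. For every $u\in\mathcal U$,*

$$\|u-\widehat u\|\le\Big(1+\frac M\nu\Big)\operatorname{dist}(u,V)+\frac1\nu\operatorname{dist}(F(u),V^\perp).$$

*Proof.* Let $\pi$ be the orthogonal projection onto $V$, and put $\tau:=\nu/M^2$. The solutions are the fixed points of $S(v):=v-\tau\pi F(v)$ on $V$. Expanding the square gives

$$\|S(v)-S(v')\|^2\le(1-2\tau\nu+\tau^2M^2)\|v-v'\|^2=\Big(1-\frac{\nu^2}{M^2}\Big)\|v-v'\|^2 .$$

So $S$ has a unique fixed point $\widehat u$.

For $u\in\mathcal U$, put $v:=\pi u$. Since $\pi F(\widehat u)=0$, we have $\nu\|v-\widehat u\|^2\le(\pi F(v),v-\widehat u)$. Therefore

$$\nu\|v-\widehat u\|\le\|\pi F(v)\|\le\|\pi F(u)\|+M\|u-v\| .$$

As $\|u-v\|=\operatorname{dist}(u,V)$ and $\|\pi F(u)\|=\operatorname{dist}(F(u),V^\perp)$, the triangle inequality completes the proof. $\square$
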